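# ON THE DEGREE OF INVERSION FORMULAS IN MULTIVARIATE MIXTURES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Elmore, Hall and Neeman showed that the symmetric functions of the parameters of a mixture of $r$ product distributions in $n$ binary variables are quotients of polynomials in its moments, once $n$ is large. We ask what degree these polynomials must have. Write $r=2^{n-n/t}$, and assume $n\geqslant2$ and $2\leqslant r\leqslant 2^n/n^4$. We prove that the least degree needed to recover the component distributions is $rt\log(2t)$, up to absolute constant factors. For $2\leqslant r\leqslant 2^n/(4n\log_2n)^2$ we prove that general components are identifiable for all non-zero mixing proportions at once. The formulas come from an existence proof and are not explicit.

## 0. Introduction.

We start with an example in which a mixture can be inverted by hand. We then pose the general question and state the answer. The comparison with earlier work comes last.

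A factory has two production lines, which make proportions $\pi_1$ and $\pi_2$ of its output. Each item undergoes three tests. An item from line $i$ passes test $j$ with probability $x_{ij}$, independently of the other tests. The items are not labelled by line, so we can only estimate quantities such as $\Phi_{110}=\pi_1x_{11}x_{12}+\pi_2x_{21}x_{22}$, the probability of passing the first two tests. With the analogous notation for the other sets of tests,
$$\Phi_{000}\Phi_{110}-\Phi_{100}\Phi_{010}=\pi_1\pi_2(x_{11}-x_{21})(x_{12}-x_{22}).$$
Replace $\pi_i$ by $\pi_i(1+ux_{i3})$. The right side is multiplied by $(1+ux_{13})(1+ux_{23})$, and the left side is still observable. So we can find $x_{13}$ and $x_{23}$, up to order. For instance
$$x_{13}+x_{23}=\frac{\Phi_{000}\Phi_{111}+\Phi_{001}\Phi_{110}-\Phi_{100}\Phi_{011}-\Phi_{101}\Phi_{010}}{\Phi_{000}\Phi_{110}-\Phi_{100}\Phi_{010}}.$$
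This is an inversion formula of degree 2.

Now take $r\geqslant2$ populations and $n\geqslant2$ variables, over a field $k$ of characteristic zero. Let $S$ be the polynomial ring in the $\pi_i$ and $x_{ij}$, with $1\leqslant i\leqslant r$ and $1\leqslant j\leqslant n$. The symmetric group $\Sigma_r$ acts on the index $i$. The moments of the mixture are
$$\Phi_\alpha=\sum_{i=1}^r\pi_i\,x_{i1}^{\alpha_1}\cdots x_{in}^{\alpha_n},\qquad\alpha\in\{0,1\}^n.$$
These are the *extra special atoms* of Elmore, Hall and Neeman [4]. Let $R\subset S^{\Sigma_r}$ be the algebra they generate. Let $K$ be the field of $\Sigma_r$-invariant rational functions of the $x_{ij}$ alone. Recovering the populations amounts to expressing generators of $K$ in terms of $\Phi=(\Phi_\alpha)$.

**DEFINITION 0.1.** — *A formula of degree $\leqslant d$ for $f\in K$ is an identity $f=G(\Phi)/F(\Phi)$, where $F$ and $G$ are polynomials of degree $\leqslant d$ and $F(\Phi)\neq0$.*

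Our main result determines the least possible degree up to a constant factor. All logarithms are to base 2.

**THEOREM 0.2.** — *Suppose $2\leqslant r\leqslant2^n/n^4$, and define $t>1$ by $r=2^{n-n/t}$.*

(i) *The field $K$ is generated by polynomials which have formulas of degree at most $20\,rt\log(2t)$. The sums $x_{1j}+\cdots+x_{rj}$ may be taken among them.*

(ii) *Every formula for a non-constant element of $K$ has degree at least $\frac1{360}\,rt\log(2t)$.*

For example, fix $0<\varepsilon\leqslant1$, let $r$ be large, and take $n=\lceil(1+\varepsilon)\log r\rceil$. The least degree is then linear in $r$, with a constant of exact order $\varepsilon^{-1}\log(2/\varepsilon)$.

As in the example, our denominators involve the mixing proportions only through a monomial. This gives a second theorem, valid in a larger range.

**THEOREM 0.3.** — *Suppose $2\leqslant r\leqslant2^n/(4n\log n)^2$. There is an element $\Delta\in R$ of the form*
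$$\Delta=(\pi_1\cdots\pi_r)^c\,Q(x),$$
*with $Q$ a non-zero polynomial in the $x_{ij}$, such that $R[1/\Delta]=S^{\Sigma_r}[1/\Delta]$. In particular, if $Q(x)\ne0$, then for every choice of non-zero $\pi_1,\dots,\pi_r$ the moments determine $(\pi,x)$ up to the action of $\Sigma_r$.*

*Remark 0.4.* — A count of parameters shows that no inversion is possible unless $r\leqslant2^n/(n+1)$. So at least $\log r+\log\log r$ variables are needed. Theorem 0.3 requires $\log r+(2+o(1))\log\log r$ of them.

We turn to the literature. The formulas of [4] use on the order of $r\log r$ variables. Allman, Matias and Rhodes [1] proved generic identifiability for $n\geqslant2\lceil\log r\rceil+1$. In that range an $r\times r$ determinant of moments can replace the $2\times2$ determinant of our example. This is the method of simultaneous diagonalization; see [10]. It stops at $r=2^{n/2}$, since there are no larger determinants of this kind. Koszul–Young flattenings improve on simultaneous diagonalization by a constant factor for three-way tensors [7].

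Geometric methods reach much further. Casarotti and Mella [2] prove generic identifiability for $n\geqslant5$ and $r\leqslant\lfloor2^n/(n+1)\rfloor-1$. Their range is larger than ours, but their theorem concerns general mixing proportions and gives no formula. For $r\geqslant2^{(1/2+\varepsilon)n}$ we know of no earlier bound on the degree of inversion which is polynomial in $r$. Nor do we know of an identifiability theorem in that range which holds for all non-zero mixing proportions at once.

There is also work on the *equations* satisfied by the moments. An equation for mixtures of $r-1$ populations has degree at least $r$; see Landsberg–Manivel [9] and Sidman–Sullivant [11]. Kumar and Volk [8] obtain equations of polynomial degree by counting dimensions. Doležálek and Michałek [3] construct explicit equations beyond the reach of linear flattenings.

We too begin by counting dimensions, as is done in [8] and already in [4, Lemma 4.6]. A count alone does not give a denominator, because the polynomial it produces may vanish on all mixtures of $r$ populations. The step that overcomes this is Lemma 3.2, which extracts a derivative that factors like a power of a determinant. The lower bound uses initial terms, in the spirit of Sturmfels–Sullivant [12], for a randomly chosen weighting.

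Section 1 explains the statistical meaning of the results. Section 2 fixes notation, Section 3 contains the main constructions and estimates, and Section 4 deduces the theorems.

## 1. Statistical motivation.

The $\Phi_\alpha$ are related to the $2^n$ cell probabilities by an invertible linear map. A polynomial of degree $\leqslant d$ in the moments is therefore the same thing as the expectation of a function of $d$ independent observations. Theorem 0.2 tells us how many observations must be combined if a feature of the populations is to be a ratio of two such expectations. The constraint $\sum\pi_i=1$ makes no difference, since a formula can be homogenized using $\Phi_{0\cdots0}=\sum\pi_i$.

The formulas also apply nonparametrically. Let the last variable be real valued, with distribution function $H_i$ in population $i$, and put $x_{in}=H_i(y)$. Under the hypothesis of Theorem 0.3, Lemma 4.1 gives a formula for a power of
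$$\prod_{i=1}^r\bigl(1+ux_{i1}+vH_i(y)\bigr).$$
Its denominator involves only the moments of the variables $2,\dots,n-1$. Suppose this denominator is non-zero and the $x_{i1}$ are distinct. Then we recover the pairs $(x_{i1},H_i(y))$ for every $y$, and hence the functions $H_i$, with no assumption on them.

These are statements about degree, and they do not give a fast algorithm. Our denominators come from a linear system whose size is at least exponential in $r$.

## 2. Notational conventions and background.

For $m\geqslant1$, let $A_m$ be the polynomial ring over $k$ in the variables $T_\alpha$, $\alpha\in\{0,1\}^m$. A *form* is a non-zero homogeneous element of $A_m$. For $p\in k^m$ put
$$\varphi(p)=(p^\alpha)_{\alpha\in\{0,1\}^m},\qquad\partial_p=\sum_\alpha p^\alpha\frac{\partial}{\partial T_\alpha}.$$
When $m=n$ we have $\Phi=\sum_i\pi_i\varphi(x_{i1},\dots,x_{in})$.

**DEFINITION 2.1.** — *The height of a form $F$ is the largest $e$ such that $\partial_p^eF\ne0$ for some $p\in k^m$.*

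For a fixed $h\geqslant1$ we can expand
$$\partial_p^h=\sum_{\sigma\in\{0,\dots,h\}^m}p^\sigma L_\sigma,\qquad L_\sigma=\sum_{\alpha_1+\cdots+\alpha_h=\sigma}\frac{\partial^h}{\partial T_{\alpha_1}\cdots\partial T_{\alpha_h}}.\tag{2.1}$$
Here and below $\alpha_1,\alpha_2,\dots$ denote vectors with entries 0 and 1. Since $k$ is infinite, $F$ has height $<h$ if and only if $L_\sigma F=0$ for all $\sigma$.

*Remark 2.2.* — The forms of height 0 are the constants. A non-zero derivative of $F$, of any order and in constant directions, has height at most that of $F$. In the language of [9] and [11], the forms of height $<h$ and degree $\geqslant h$ make up the prolongations of the space of equations of degree $h$ of the Segre variety.

If $F$ has degree $d$, Taylor's formula gives
$$F\Bigl(\sum_{i=1}^\ell\pi_i\varphi(p_i)\Bigr)=\sum_{\mu_1+\cdots+\mu_\ell=d}\frac{\pi_1^{\mu_1}\cdots\pi_\ell^{\mu_\ell}}{\mu_1!\cdots\mu_\ell!}\;\partial_{p_1}^{\mu_1}\cdots\partial_{p_\ell}^{\mu_\ell}F.\tag{2.2}$$

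**DEFINITION 2.3.** — *A pseudo-determinant of size $r$ and exponent $b\geqslant1$ is a form $F$ of degree $br$ and height $b$ such that $\partial_{p_1}^b\cdots\partial_{p_r}^bF\neq0$ for some $p_1,\dots,p_r\in k^m$.*

Apply (2.2) to such an $F$, with $\ell=r$. The terms with some $\mu_i>b$ vanish, so only $\mu=(b,\dots,b)$ remains. We obtain the polynomial identity
$$F\Bigl(\sum_{i=1}^r\pi_i\varphi(p_i)\Bigr)=(\pi_1\cdots\pi_r)^b\,P(p_1,\dots,p_r),\qquad P\ne0.\tag{2.3}$$

*Illustration 2.4.* — Split the $m$ coordinates into two groups. Let $\beta$ run over $r$ distinct vectors supported on the first group, and $\gamma$ over $r$ distinct vectors supported on the second. Then $\det(T_{\beta+\gamma})$ is a pseudo-determinant of size $r$ and exponent 1. This construction requires $r\leqslant2^{m/2}$.

## 3. Preliminary results.

We first construct pseudo-determinants of size far beyond $2^{m/2}$.

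**LEMMA 3.1.** — *Let $a\geqslant1$ and $d\geqslant a+1$. If $d\,(a+2)^{m/(a+1)}\leqslant2^m$, then $A_m$ contains a form of degree $d$ and height $\leqslant a$.*

*Proof.* — Let $N_e$ be the dimension of the degree $e$ part of $A_m$. Then $N_e/N_{e-1}=(2^m+e-1)/e$, and so
$$N_d/N_{d-a-1}>(2^m/d)^{a+1}\geqslant(a+2)^m.$$
For $h=a+1$ there are $(a+2)^m$ operators $L_\sigma$. Each equation $L_\sigma F=0$ imposes at most $N_{d-a-1}$ linear conditions on $F$. Hence there is a non-zero solution. $\square$

**LEMMA 3.2.** — *Let $F$ be a form of height $\leqslant a$ and degree $d>(r-1)a(a+1)/2$. Then some derivative of $F$, possibly of order zero, is a pseudo-determinant of size $r$ and exponent $\leqslant a$.*

*Proof.* — We use induction on $a$. For $a=0$ the statement is vacuous, because a form of height 0 has degree 0. Let $a\geqslant1$, and let $\ell\geqslant0$ be maximal such that
$$F'=\partial_{p_1}^a\cdots\partial_{p_\ell}^aF\neq0$$
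for some points $p_1,\dots,p_\ell$.

Suppose $\ell\geqslant r$. Then $\partial_{p_1}^a\cdots\partial_{p_r}^aF$ is a form of degree $d-ar$. Some partial derivative $D$ of order $d-ar$ takes it to a non-zero constant. The form $DF$ has degree $ar$ and height $\leqslant a$, and $\partial_{p_1}^a\cdots\partial_{p_r}^aDF\ne0$. So it is a pseudo-determinant of size $r$ and exponent $a$.

Suppose $\ell\leqslant r-1$. By maximality, $\partial_p^aF'=0$ for every $p$, so $F'$ has height $\leqslant a-1$. Its degree is at least $d-(r-1)a$, which exceeds $(r-1)(a-1)a/2$. The induction hypothesis applies to $F'$. $\square$

**PROPOSITION 3.3.** — *Let $r\geqslant2$ and $a\geqslant1$, and suppose*
$$r\cdot\frac{a(a+1)}2\cdot(a+2)^{m/(a+1)}\leqslant2^m.$$
*Then $A_m$ contains a pseudo-determinant of size $r$ and exponent $\leqslant a$.*

*Proof.* — Apply Lemmas 3.1 and 3.2 with $d=ra(a+1)/2$. $\square$

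The rest of this section prepares the lower bound. We show that an equation of low degree yields a form of small height and large degree. Then we bound the degree of a form in terms of its height.

**LEMMA 3.4.** — *Let $F\in A_n$ be a form of degree $d$ such that $F\bigl(\sum_{i=1}^{r-1}\pi_i\varphi(p_i)\bigr)$ vanishes identically. Then $A_n$ contains a form of degree $\geqslant r/2$ whose height $b$ satisfies $1\leqslant b\leqslant2d/r$.*

*Proof.* — Put $F_0=F$. As long as $F_{i-1}$ is not constant, let $\mu_i\geqslant1$ be its height, and choose $p_i$ with $F_i=\partial_{p_i}^{\mu_i}F_{i-1}\neq0$. The process ends at a non-zero constant $F_\ell$. By Remark 2.2 we have $\mu_1\geqslant\cdots\geqslant\mu_\ell$, and these numbers add up to $d$.

By (2.2), the polynomial $F\bigl(\sum_{i=1}^\ell\pi_i\varphi(p_i)\bigr)$ is non-zero. Hence $\ell\geqslant r$. Take $i=\lceil r/2\rceil$. The form $F_{i-1}$ has height $\mu_i\leqslant d/i\leqslant2d/r$, and its degree is $\mu_i+\cdots+\mu_\ell\geqslant r-i+1\geqslant r/2$. $\square$

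We regard $\{0,1\}^n$ as a subset of $\mathbb Q^n$ and call its elements *vertices*. A *circuit* is a minimal affinely dependent set of vertices. No three vertices are collinear, so a circuit has at least four elements.

We need the Littlewood–Offord inequality of Erdős [5]: if $c_1,\dots,c_s$ are non-zero real numbers, then at most $\binom s{\lfloor s/2\rfloor}$ vectors in $\{0,1\}^s$ are orthogonal to $(c_1,\dots,c_s)$. We use it as Komlós [6] did in his work on singular matrices.

**LEMMA 3.5.** — *For $s\geqslant4$, the number of ordered circuits of size $s$ is at most*
$$(6n)^{s-2}\,2^{(s-1)n}\,s^{-n/5}.$$

*Proof.* — We may assume $s\leqslant n+2$. Write an ordered circuit as the rows of an $s\times n$ matrix, and adjoin a column of ones. The enlarged matrix has rank $s-1$, and its left kernel is spanned by a vector $c$ with no zero entry. Some $s-2$ of the original columns, together with the column of ones, already determine $c$ up to a scalar. Every other column is orthogonal to $c$.

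Put $\theta_s=2^{-s}\binom s{\lfloor s/2\rfloor}$. By Erdős's inequality, the number of matrices is at most
$$\binom n{s-2}\,2^{s(s-2)}\,(2^s\theta_s)^{n-s+2}=\binom n{s-2}\theta_s^{-(s-2)}\cdot2^{(s-1)n}(2\theta_s)^n.$$
Since $\theta_s\geqslant1/s$, we have
$$\binom n{s-2}\theta_s^{-(s-2)}\leqslant\Bigl(\frac{\mathrm{e}\,ns}{s-2}\Bigr)^{s-2}\leqslant(6n)^{s-2}.$$
It remains to check that $2\theta_s\leqslant s^{-1/5}$. For $s=4$ this says $3/4\leqslant4^{-1/5}$, which is true. For $s\geqslant5$ it follows from the standard estimate $\theta_s\leqslant0.8/\sqrt s$. $\square$

Given $w\in\mathbb Z^n$, a *level* is a non-empty set of the form $\{\alpha\in\{0,1\}^n:\langle w,\alpha\rangle=e\}$. Given also $h\geqslant2$, we call a vertex *bad* if it belongs to a circuit of size $\leqslant2h$ contained in a single level. The other vertices are *good*.

**LEMMA 3.6.** — *Let $h\geqslant2$, and put $\Lambda=(2h)^{n/(10h)}$. For some $w\in\mathbb Z^n$ there are at most $13n^22^n/\Lambda$ levels and at most $2^n/\Lambda$ bad vertices.*

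*Proof.* — Note that $1\leqslant\Lambda\leqslant2^n$. Put $q=\lceil12n2^n/\Lambda\rceil$, and choose $w$ uniformly at random from $\{0,\dots,q-1\}^n$. There are at most $nq\leqslant13n^22^n/\Lambda$ levels.

A circuit of size $s$ lies in one level only if $w$ satisfies $s-2$ independent linear equations. This has probability at most $q^{-(s-2)}$. By Lemma 3.5, the expected number of bad vertices is at most
$$2^n\sum_{s=4}^{2h}s^{-n/5}\Bigl(\frac{6n2^n}q\Bigr)^{s-2}.$$
The function $s^{1/s}$ decreases for $s\geqslant4$, so $s^{n/5}\geqslant\Lambda^s$ for $4\leqslant s\leqslant2h$. Also $6n2^n/q\leqslant\Lambda/2$. The expectation is therefore at most
$$2^n\Lambda^{-2}\sum_{s\geqslant4}2^{2-s}\leqslant2^n/\Lambda.\qquad\square$$

**PROPOSITION 3.7.** — *Let $F\in A_n$ be a form of height $\leqslant b$, with $b\geqslant1$, and put $h=b+1$. Then*
$$\deg F\leqslant14\,b\,n^2\,2^n\,(2h)^{-n/(10h)}.$$

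*Proof.* — Choose $w$ as in Lemma 3.6. Define the *cost* of a monomial $T_{\alpha_1}\cdots T_{\alpha_d}$ to be $\sum_i\langle w,\alpha_i\rangle^2$. Let $U$ be a monomial of maximal cost among those occurring in $F$.

Suppose $U=U'\,T_{\alpha_1}\cdots T_{\alpha_h}$, and put $\sigma=\sum\alpha_i$. Consider the coefficient of $U'$ in $L_\sigma F=0$. It is a combination, with positive integer multipliers, of the coefficients in $F$ of the monomials $U'\,T_{\beta_1}\cdots T_{\beta_h}$ with $\sum\beta_i=\sigma$. The coefficient of $U$ is non-zero, so another of these monomials occurs in $F$. Thus there is a multiset $\{\beta_1,\dots,\beta_h\}\neq\{\alpha_1,\dots,\alpha_h\}$ with
$$\sum\beta_i=\sum\alpha_i,\qquad\sum\langle w,\beta_i\rangle^2\leqslant\sum\langle w,\alpha_i\rangle^2.\tag{3.1}$$
We draw two conclusions.

First, the $\alpha_i$ cannot all equal one vertex $\alpha$, because $h\alpha$ is a sum of $h$ vertices in only one way. So every variable has exponent at most $b$ in $U$.

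Second, the $\alpha_i$ cannot all be good vertices of a single level. For suppose $\langle w,\alpha_i\rangle=e$ for all $i$. Then (3.1) gives $\sum(\langle w,\beta_i\rangle-e)^2\leqslant0$, so the $\beta_i$ lie in the same level. The equation $\sum\alpha_i-\sum\beta_i=0$ is now a non-trivial affine relation among at most $2h$ vertices of that level. Some $\alpha_i$ has a non-zero coefficient in it. That vertex belongs to a circuit in the support of the relation, and so is bad.

It follows that the good vertices of each level contribute at most $b$ to the degree of $U$, and each bad vertex contributes at most $b$. Hence $\deg U\leqslant b\,(13n^2+1)\,2^n/\Lambda$. $\square$

## 4. Proofs of the main theorems.

For $b\geqslant1$ and $2\leqslant l\leqslant n$, put
$$C_l(u,v)=\prod_{i=1}^r(1+ux_{i1}+vx_{il})^b.$$

**LEMMA 4.1.** — *Suppose $a\geqslant1$ satisfies*
$$2a(a+1)\,(a+2)^{n/(a+1)}\leqslant2^n/r.\tag{4.1}$$
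*Then there is a $b$, with $1\leqslant b\leqslant a$, such that every coefficient of every $C_l(u,v)$ has a formula of degree $\leqslant br$. Its denominator is $(\pi_1\cdots\pi_r)^bP_l$, where $P_l$ is a non-zero polynomial in the $x_{ij}$ with $j\neq1,l$.*

*Proof.* — Inequality (4.1) forces $n\geqslant3$ and implies the hypothesis of Proposition 3.3 for $m=n-2$. Let $F\in A_{n-2}$ be a pseudo-determinant of size $r$ and exponent $b\leqslant a$.

Fix $l$, and put $p_i=(x_{ij})_{j\ne1,l}$. Identify $\{0,1\}^{n-2}$ with the vertices whose entries in positions $1$ and $l$ are zero. Writing $\mathbf e_j$ for the unit vectors, define
$$\Psi_\alpha(u,v)=\Phi_\alpha+u\,\Phi_{\alpha+\mathbf e_1}+v\,\Phi_{\alpha+\mathbf e_l},\qquad\alpha\in\{0,1\}^{n-2}.$$
Then $\Psi(u,v)=\sum_i\pi_i(1+ux_{i1}+vx_{il})\,\varphi(p_i)$. By (2.3),
$$F(\Psi(u,v))=(\pi_1\cdots\pi_r)^b\,P(p_1,\dots,p_r)\,C_l(u,v).$$
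Hence $C_l(u,v)=F(\Psi(u,v))/F(\Psi(0,0))$, and we compare coefficients. $\square$

*Remark 4.2.* — Once the $x_{ij}$ are known, the same form gives the mixing proportions. Differentiating (2.3) with respect to $\pi_i$, we find
$$\pi_i=\frac{b\,F(\Psi(0,0))}{(\partial_{p_i}F)(\Psi(0,0))}.$$

The next lemma is a version of a classical fact about multisymmetric functions; compare [4, Theorem 3.10]. Put $\delta=\prod_{i<i'}(x_{i1}-x_{i'1})^2$.

**LEMMA 4.3.** — *Let $E$ be a $k$-algebra of $\Sigma_r$-invariant rational functions of $(\pi,x)$ which contains the coefficients of $C_2,\dots,C_n$. Put $B=E[x_{11},\dots,x_{r1}]$. Then $B^{\Sigma_r}=E$, and in particular $\delta\in E$. If $\delta$ is invertible in $E$, then $B$ contains all the $x_{ij}$.*

*Proof.* — The formal logarithm of $C_l$ lies in $E[[u,v]]$. For $(\mu,\nu)\ne(0,0)$, its coefficient of $u^\mu v^\nu$ is a non-zero rational multiple of $\sum_ix_{i1}^\mu x_{il}^\nu$. So all these sums lie in $E$. In particular, $E$ contains every symmetric polynomial in $x_{11},\dots,x_{r1}$. Averaging over $\Sigma_r$ gives $B^{\Sigma_r}=E$.

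The sums with $\nu=1$ and $0\leqslant\mu<r$ form a linear system for $x_{1l},\dots,x_{rl}$ over $B$. Its determinant is a Vandermonde determinant, whose square is $\delta$. If $\delta$ is invertible, Cramer's rule gives $x_{il}\in B$. $\square$

*Notation 4.4.* — Under the hypothesis of Theorem 0.2 we write $\tau=t\log(2t)$. The hypothesis says that $n^4\leqslant2^{n/t}$, and it forces $n>16$. Hence
$$t\leqslant\frac n{4\log n}\leqslant\frac n{16},\qquad1\leqslant\tau\leqslant\frac n4.$$

*Proof of Theorem 0.2* (i). — We check (4.1) for $a=\lfloor20\tau\rfloor$. The maximum of $\log(2t)/\sqrt t$ is less than $1.55$, so $20\tau\leqslant31t^{3/2}$. Therefore
$$2a(a+1)\leqslant2\cdot31\cdot32\,t^3\leqslant(16t)^3\leqslant n^3\leqslant2^{3n/(4t)}.$$
We also have $20\tau+1\leqslant32t^{3/2}\leqslant(2t)^5$. The function $\log(y+1)/y$ is decreasing and $a+1>20\tau$, so
$$\frac{\log(a+2)}{a+1}\leqslant\frac{\log(20\tau+1)}{20\tau}\leqslant\frac1{4t}.$$
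The left side of (4.1) is thus at most $2^{n/t}=2^n/r$.

By Lemma 4.1, the coefficients of the $C_l$ have formulas of degree $\leqslant20r\tau$. The coefficients of $u$ and $v$ are $b\sum_ix_{i1}$ and $b\sum_ix_{il}$. Let $E\subset K$ be the field generated by all the coefficients. By Lemma 4.3, it contains every invariant polynomial in the $x_{ij}$. So $E=K$. $\square$

*Proof of Theorem 0.2* (ii). — Let $f=G(\Phi)/F(\Phi)$ be a non-constant element of $K$. Being symmetric, $f$ depends on $x_{r1},\dots,x_{rn}$. Let $\Phi'$ be obtained from $\Phi$ by setting $\pi_r=0$. Since $f$ does not involve $\pi_r$, we have $F(\Phi')f=G(\Phi')$. But $\Phi'$ does not depend on $x_{r1},\dots,x_{rn}$, and so $F(\Phi')=0$.

Scaling the $\pi_i$ shows that every homogeneous component of $F$ vanishes at $\Phi'$. Choose a non-zero component, of degree $d\leqslant\deg F$. Lemma 3.4 gives a form of degree $\geqslant r/2$ and height $b\geqslant1$, with $d\geqslant rb/2$. It suffices to prove that $b\geqslant\tau/180$.

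If $b\geqslant n$, this follows from Notation 4.4. Suppose $b<n$, and put $h=b+1$. Proposition 3.7 gives
$$(2h)^{n/(10h)}\leqslant28\,b\,n^2\,2^{n/t}\leqslant n^8\,2^{n/t}\leqslant2^{3n/t}.$$
Taking logarithms,
$$h\geqslant\frac t{30}\log(2h).$$
Since $h\geqslant2$, this implies $2t\leqslant30h\leqslant(2h)^3$, so $\log(2h)\geqslant\frac13\log(2t)$. Substituting back, we obtain $h\geqslant\tau/90$. Hence $b\geqslant h/2\geqslant\tau/180$. $\square$

*Proof of Theorem 0.3.* — Put $a=\lfloor n\log n\rfloor$. Then $a+2\leqslant n^2$ and $a+1>n\log n$, so $(a+2)^{n/(a+1)}\leqslant4$. Also $2a(a+1)\leqslant4(n\log n)^2$. The hypothesis therefore gives (4.1).

Call an element of $R$ *pure* if it has the form $(\pi_1\cdots\pi_r)^cQ(x)$, with $c\geqslant0$ and $Q\ne0$. Pure elements are closed under multiplication. Let $E$ be the ring obtained from $R$ by inverting all of them. By Lemma 4.1, $E$ contains the coefficients of the $C_l$.

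Any non-zero polynomial $Q(x)$ which lies in $E$ is a unit of $E$. Indeed, if $Q=g/s$ with $g\in R$ and $s$ pure, then $g=sQ$ is pure too. This applies to $\delta$. By Lemma 4.3, the ring $B=E[x_{11},\dots,x_{r1}]$ contains all the $x_{ij}$, and $B^{\Sigma_r}=E$.

Choose any $r$ distinct vertices $\alpha$. The equations defining the corresponding $\Phi_\alpha$ form a linear system for $\pi_1,\dots,\pi_r$ over $B$. Its determinant is a non-zero alternating polynomial in the $x_{ij}$. The square of this determinant lies in $B^{\Sigma_r}=E$, and is therefore a unit. Hence the $\pi_i$ lie in $B$.

We have shown that $S\subset B$, and so $S^{\Sigma_r}\subset E$. The algebra $S^{\Sigma_r}$ is finitely generated. Let $\Delta$ be a pure common denominator for a finite set of generators. Then $R[1/\Delta]=S^{\Sigma_r}[1/\Delta]$.

Finally, suppose two parameter points have the same moments, and $\Delta$ is non-zero at one of them. Then $\Delta$ takes the same value at the other, and every element of $S^{\Sigma_r}$ agrees at the two points. They therefore lie in the same orbit of $\Sigma_r$. $\square$

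*Remark 4.5.* — The denominator constructed in [4, Lemma 4.14] has the form $\pi_1\cdots\pi_r\,Q(x)$, with exponent 1, as does that of Illustration 2.4. Higher exponents cannot be avoided in Theorem 0.3. Suppose a non-zero element $\pi_1\cdots\pi_rQ(x)$ lies in $R$. It equals $F(\Phi)$ for a form $F$ of degree $r$ satisfying the hypothesis of Lemma 3.4. In the proof of that lemma all the $\mu_i$ must then equal 1, so $F$ has height 1. Proposition 3.7 gives
$$r\leqslant14\,n^2\,2^{9n/10}.$$
Thus exponent 1 requires at least $(10/9-o(1))\log r$ variables.

*Remark 4.6.* — We have not tried to optimize the constants in Theorem 0.2. We do not know whether Theorem 0.3 extends to all $r\leqslant\kappa\,2^n/n$, for some absolute constant $\kappa>0$.
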